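\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trn}{\operatorname{tr}_N}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sum}{\operatorname{Sum}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf T}

\title{The Mixing Threshold of Spherical Spin Glasses and the Number of Copies Needed to Detect It}
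\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an explicit formula for the mixing threshold of Langevin dynamics in every finite spherical $p$-spin mixture without external field, other than the pure $2$-spin model. Above this temperature a dimension-free log-Sobolev inequality holds, and below it the spectral gap is exponentially small. We then ask whether the transition is visible in the free energy of $n$ copies with constrained overlaps. For pure models with even $p\ge4$, we compute for every $n$ the temperature at which this free energy develops a barrier. These temperatures increase strictly with $n$ until they reach the mixing threshold, which takes five copies for $p=4$ and about $2\log p$ copies for large $p$. For even $p$, this answers a question of Ben Arous and Jagannath. In contrast, no fixed number of copies reaches the threshold in an even mixture with at least two terms, no $2$-spin term, and a unique minimizer in the threshold formula.
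\end{abstract}

\maketitle

\section{Introduction}

Ko \cite{Ko} computed the free energy of $n$ copies of an even spherical spin glass with a prescribed overlap matrix, matching the upper bound of Panchenko and Talagrand \cite{PT}. One of his motivations was dynamical. Ben Arous and Jagannath \cite{BJ18} had shown that a barrier in the rate function of the overlap makes the spectral gap of Langevin dynamics exponentially small, and the constrained free energy gives this rate function. Two questions follow. At what temperature does the gap become exponentially small? How much of the slow phase can be seen in the overlaps of $n$ copies?

For pure models, Gheissari and Jagannath \cite{GJ} showed that the gap is of order one at very high temperature and exponentially small at very low temperature. For $p\ge4$, Ben Arous and Jagannath \cite{BJ24} extended the slow regime up to the temperature $T_{BBM}$ of Barrat, Burioni and M\'ezard \cite{BBM}, and asked whether this is sharp \cite[Question 4]{BJ24}. Let $T_n$ be the temperature at which the rate function of $n$ copies develops a barrier, and $T_{sh}$ the predicted shattering temperature. They also asked whether $T_{sh}<T_2<T_{BBM}$, and whether $T_n$ increases forever or equals $T_{BBM}$ for some finite $n$ \cite[Question 5 and the discussion after it]{BJ24}. For mixtures, gap bounds in terms of saddle energies are given in \cite{Khu}. The sampling results and weak Poincar\'e inequalities of \cite{HMP,HMRW} tolerate metastable states, so they do not locate the threshold. For the Sherrington--Kirkpatrick model, a gap in the whole high temperature phase was recently obtained in \cite{OAI}; see also \cite{DHMR}.

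We find the mixing threshold of every finite non-quadratic mixture in zero field. We compute all the temperatures $T_n$ for pure even models, and we show that for a class of even mixtures each $T_n$ falls strictly short of the threshold.

The main tool is Proposition~\ref{prop:tap}. It says that a sample from any measure with small relative Fisher information, at any temperature, determines an approximate solution of the TAP equations. Such measures were called locally stationary in \cite{LMRRW}. The solution is produced by Bolthausen's recursion \cite{Bol}, started at the sample itself. Both a small spectral gap and a barrier for $n$ copies give rise to such measures.

Several other ingredients come from earlier work. The link between coupled copies and TAP states was predicted in \cite{KPV,Mon}. Belius and Schmidt \cite{BS} discovered that the second moment method succeeds for local maxima with a given radial derivative; we prove the version that we need. The analysis of bands follows \cite{Sub,BJ24}, and first moment bounds for approximate critical points appear in \cite{HS2}. We use stochastic localization \cite{Eld} as in \cite{CE,HMRW}, and the planted analysis of the TAP Hessian follows \cite{HMP}.

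\section{Model Description}

Let $\xi_0(x)=\sum_{p\ge2}\gamma_p^2x^p$ be a nonzero polynomial and let $\beta>0$. Put $\xi_p(x)=\beta^2\gamma_p^2x^p$ and $\xi=\beta^2\xi_0$. We rescale configurations to the unit sphere $S\subset\R^N$, with uniform probability measure $d\sigma$. The energy per site is $h=\sum_ph_p$, where
\[
h_p(x)=\frac{\beta\gamma_p}{\sqrt N}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}
\]
and the $g$'s are independent standard Gaussians. Thus $\E h(x)h(x')=\xi(x\cdot x')/N$. For $y\in\R^N$ let
\[
G_y(d\sigma)\propto e^{N(h(\sigma)+y\cdot\sigma)}d\sigma,\qquad G=G_0,\qquad Z=\int e^{Nh}d\sigma .
\]
The Dirichlet form and the spectral gap of Langevin dynamics, in their usual normalization, are
\[
\cE(f)=\frac1N\int|\nabla_Sf|^2dG,\qquad \gap=\inf_f\frac{\cE(f)}{\Var_G(f)}.
\]
Constants $c,C>0$ do not depend on $N$ and may change from line to line. An event has \emph{high probability} if its probability is at least $1-e^{-cN}$ for large $N$.

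We use Gaussian concentration of free energies freely. By the Crisanti--Sommers formula \cite{Tal,Chen}, $N^{-1}\E\log Z$ has a limit $\cF_1$, which equals $\xi(1)/2$ if $\xi(r)+r+\log(1-r)\le0$ on $[0,1)$. In particular,
\begin{equation}\label{eq:RS}
\cF_1=\xi(1)/2\quad\text{if}\quad(1-r)^2\xi''(r)\le1\text{ on }[0,1].
\end{equation}

\subsection{The Mixing Threshold}
For real $p\ge2$, let $\alpha(p)\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:alpha}
\int_0^1\frac{s\alpha}{1-s+s\alpha}\,ds=\frac1p .
\end{equation}
The integral increases with $\alpha$, and equals $\alpha(\alpha-1-\log\alpha)/(1-\alpha)^2$ for $\alpha\ne1$. Define
\begin{equation}\label{eq:betastar}
p(q)=1+\frac{q\xi_0''(q)}{\xi_0'(q)},\qquad
\beta_*^2=\inf_{0<q<1}\frac{q\,\alpha(p(q))}{(1-q)^2\xi_0'(q)} .
\end{equation}

\begin{theo}\label{th:mix}
Suppose that $\xi_0$ is not a multiple of $x^2$.
\begin{enumerate}
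\item If $\beta<\beta_*$, then with high probability $\Ent_G(f^2)\le C\cE(f)$ for all Lipschitz $f$, and $\gap\ge c$.
\item If $\beta>\beta_*$, then with high probability $\gap\le e^{-cN}$.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark.} For $\xi_0=x^p$ the infimum is attained at $q=(p-2)/p$, and
\[
\beta_*^2=\frac{\alpha(p)\,p^{p-1}}{4(p-2)^{p-2}}=T_{BBM}^{-2}.
\]

\subsection{Multiple Copies}
Suppose now that $\xi_0$ is even, and fix $n\ge2$. For $\sigma(1),\dots,\sigma(n)\in S$ let $R=(\sigma(i)\cdot\sigma(j))_{i,j\le n}$. Ko \cite[Theorem 2.1]{Ko} proved that for every positive semidefinite $Q$ with unit diagonal the limit
\[
\cF_n(Q)=\lim_{\eps\to0}\lim_{N\to\infty}\frac1N\E\log\int_{\|R-Q\|\le\eps}\exp\Big(N\sum_{j\le n}h(\sigma(j))\Big)\prod_{j\le n}d\sigma(j)
\]
exists, whether the inner limit is read as an upper or a lower limit, and is the infimum of a Parisi functional. It is finite exactly when $Q\succ0$. By compactness and concentration, $I_n=n\cF_1-\cF_n$ is the lower semicontinuous rate function of $R$ under $G^{\otimes n}$.

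We need the functional only for paths with one intermediate value. Let $\theta(x)=x\xi'(x)-\xi(x)$, apply functions to matrices entrywise, and write $\Sum$ for the sum of all entries. If $0\preceq P\preceq Q$, $0<x<1$ and $\Lambda\succ x\xi'(P)$, then
\begin{equation}\label{eq:Ko}
2\cF_n(Q)\le\tr(\Lambda Q)-n-\log|\Lambda|+\frac1x\log\frac{|\Lambda|}{|\Lambda-x\xi'(P)|}
+\Sum\big(\xi(Q)-Q\odot\xi'(P)+(1-x)\theta(P)\big).
\end{equation}
This is the case $r=2$, $Q_1=P$, $\Lambda_1=\Lambda$, $x_0=x$, $x_1\uparrow1$ of Ko's formula.

We say that $I_n$ has a \emph{barrier} if it has a local minimum at some $Q\succ0$ other than the identity. For $n\ge1$ define
\[
\alpha_n(q)=\frac{1-q}{1+(n-1)q},\qquad
\beta_n^2=\inf_{0<q<1}\frac{q\max\{\alpha(p(q)),\alpha_n(q)\}}{(1-q)^2\xi_0'(q)} .
\]

\begin{theo}\label{th:copies}
Let $\xi_0$ be even and $n\ge2$.
\begin{enumerate}
\item If $\beta<\beta_n$, then $I_n$ has no barrier.
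\item If $\xi_0=x^p$ with $p\ge4$ even and $\beta>\beta_n$, then $I_n$ has a strict local minimum at $Q_q=(1-q)I+q\mathbf1\mathbf1^\T$ for some $q\in(0,1)$.
\end{enumerate}
\end{theo}

\begin{cor}\label{cor:pure}
Let $\xi_0=x^p$ with $p\ge4$ even, and let
\[
n_*=\Big\lceil\frac{2(1-\alpha(p))}{(p-2)\alpha(p)}\Big\rceil .
\]
Then $n_*\ge3$, and the temperatures $T_n=1/\beta_n$ satisfy
\[
T_{sh}=T_1<T_2<\dots<T_{n_*}=T_{n_*+1}=\dots=T_{BBM},
\]
where $T_{sh}^2=p(p-2)^{p-2}/(p-1)^{p-1}$. We have $n_*=5$ for $p=4$, and $n_*\sim2\log p$ as $p\to\infty$.
\end{cor}

\begin{theo}\label{th:miss}
Let $\xi_0$ be even, with $\gamma_2=0$ and at least two nonzero coefficients. Suppose that the infimum in \eqref{eq:betastar} is attained at a single point. Then for every $n\ge2$ there is $\delta_n>0$ such that $I_n$ has no barrier for $\beta<\beta_*+\delta_n$.
\end{theo}

\noindent\textbf{Remark.} Without a barrier, all sublevel sets of $I_n$ are connected. A strict local minimum at $Q_q$ disconnects one of them, because changing the sign of one copy preserves $I_n$. So the results also hold if a barrier is defined as a disconnected sublevel set. Theorem~\ref{th:miss} applies, for example, to $x^4+\eps x^6$ with small $\eps>0$. Theorems~\ref{th:mix} and~\ref{th:copies} make no claim at the thresholds themselves.

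\subsection{Outline of the Paper}
Section~\ref{sec:land} collects estimates on the TAP free energy, and Section~\ref{sec:rec} proves the main tool. In Section~\ref{sec:slow} we construct metastable states and prove Theorem~\ref{th:mix}(2). The results on multiple copies are proved in Section~\ref{sec:copies}, and Theorem~\ref{th:mix}(1) in Section~\ref{sec:fast}.

\section{The TAP Landscape}\label{sec:land}

For $q\in(0,1)$, with the derivatives of $\xi$ evaluated at $q$, let
\[
\chi=1-q,\quad a=\frac{\chi^2\xi'}q,\quad b=\chi^2\xi'',\quad D=\xi'+q\xi'',\quad
\lambda=\frac{1+b}\chi,\quad\vartheta=\frac q\chi-\xi' .
\]
Note that $a\le b$, $a+b=p(q)a$ and $\vartheta'=(1-b)/\chi^2$. For $|m|^2=q<1$ the TAP free energy is
\[
F(m)=h(m)+V(q),\qquad V(q)=\tfrac12\log\chi+\tfrac12\big(\xi(1)-\xi(q)-\chi\xi'(q)\big).
\]
Writing $X=\nabla^2h$, we have
\[
\nabla F(m)=\nabla h(m)-\lambda m,\qquad A(m):=-\nabla^2F(m)=\lambda I-X(m)+2\lambda'mm^\T .
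\]
Let $\mathrm{sc}_q$ be the semicircle law of variance $\xi''(q)$. If $b<1$, then $\lambda$ lies to the right of its support and
\begin{equation}\label{eq:sc}
\int\frac{\mathrm{sc}_q(dx)}{\lambda-x}=\chi,\qquad L(q):=\int\log(\lambda-x)\,\mathrm{sc}_q(dx)=\frac b2-\log\chi .
\end{equation}
In that case the annealed complexity of critical points of $F$ with $|m|^2=q$ is
\begin{equation}\label{eq:Sigma}
\Sigma(q)=\frac12\Big(1+\log\frac q{\xi'}-\frac{q\lambda^2}D\Big)+\frac b2-\log\chi
=\frac12\Big(a-1-\log a-\frac{(1-a)^2}{a+b}\Big).
\end{equation}
We use this formula to define $\Sigma$ on all of $(0,1)$. By \eqref{eq:alpha} and the inequality $-\log a>2(1-a)/(1+a)$ for $a<1$,
\begin{equation}\label{eq:sign}
\text{if }a<1,\text{ then }\Sigma\text{ has the sign of }a-\alpha(p(q)),\text{ and }\Sigma\le0\text{ implies }b<1 .
\end{equation}

Write $\trn=N^{-1}\tr$ and $X(x;v)=\nabla^3h(x)[v]$. For $Y=X(x)$, $\nabla^2h_p(x)$ or $X(x;v)$, define the covariance $\langle Y,X(x')\rangle$ to be $\xi''(x\cdot x')$, $\xi_p''(x\cdot x')$ or $\xi'''(x\cdot x')\,v\cdot x'$, respectively. All vectors in the next lemma range over the closed unit ball.

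\begin{lem}\label{lem:reg}
There are events $\Omega_N$ of high probability on which \textup{(a)} and \textup{(b)} hold.
\begin{enumerate}
\item[(a)] The function $h$ and all its derivatives are bounded by $C$ in operator norm.
\item[(b)] For each $\ell$ and each $Y$ as above, $\trn(YX(x_1)\cdots X(x_\ell))$ is uniformly within $o(1)$ of the corresponding moment of a semicircular family with these covariances.
\item[(c)] Let $\psi(q,x)$ and $\kappa(q)$ be smooth and compactly supported, and put
\[
\Psi(m)=\trn\psi\big(q,X(m)+\kappa(q)mm^\T\big)-\int\psi(q,x)\,\mathrm{sc}_q(dx),\qquad q=|m|^2.
\]
Then with high probability $\sup_m(|\Psi|+|\nabla\Psi|)\le C/\sqrt N$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is standard \cite[Proposition 2.12]{HS}. It defines a convex, rotation invariant set of disorders $g$, and the Gaussian measure conditioned on a convex set satisfies the Gaussian concentration inequality. Changing $g$ by $\delta g$ changes any matrix $\nabla^jh_p(x)[v_1,\dots,v_{j-2}]$ by at most $C|\delta g|/\sqrt N$ in Frobenius norm. So on this set each trace in (b) and (c), together with its first two directional derivatives in the vectors involved, is $C/N$-Lipschitz in $g$. For (c), write $\psi$ as a Fourier integral and use Duhamel's formula. The vectors range over a set of dimension $O(N)$. By Dudley's bound, with high probability the traces and their first derivatives are uniformly within $C/\sqrt N$ of their means.

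To find the means, compress the matrices to the orthogonal complement of the finitely many vectors involved. This changes the traces by $O(1/N)$ and leaves jointly Gaussian GOE matrices with the stated covariances. Part (b) is now Voiculescu's theorem \cite[Chapter 5]{AGZ}, with a diagonal argument in $\ell$. In (c) the mean of $\Psi$ is $O(1/N)$, which is the rate of convergence of expected smooth linear statistics of the GOE \cite{Sch}. This mean has bounded second derivatives, so its gradient is $O(N^{-1/2})$.
\end{proof}

The next lemma converts approximate critical points into volume. Let $k_\eta$ be the density of $N(0,\eta^2I/N)$. We write $o_\eta(1)$ for a quantity that vanishes when $N\to\infty$ and then $\eta\to0$.

\begin{lem}\label{lem:vol}
On $\Omega_N$, suppose that $|y+\nabla F(m_0)|\le\eta^2$, where $q=|m_0|^2$ lies in a fixed compact subset of $\{q<1:b(q)<1\}$. Then
\[
\int_{|m-m_0|\le\sqrt\eta}k_\eta(y+\nabla F(m))\,dm\ge e^{-N(L(q)+o_\eta(1))}.
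\]
\end{lem}

\begin{proof}
Let $B=(A(m_0)^2+\sqrt\eta)^{1/2}$ and substitute $m=m_0+\eta B^{-1}u$ with $|u|\le1$. Then $|m-m_0|\le\eta^{3/4}$ and $|y+\nabla F(m)|\le\eta+C\eta^{3/2}$. The unit ball has volume $(2\pi e/N)^{N/2}e^{o(N)}$, so the integral is at least $e^{-o_\eta(1)N}/\det B$. By Lemma~\ref{lem:reg}(b), $N^{-1}\log\det B=L(q)+o_\eta(1)$.
\end{proof}

We always combine this lemma with Markov's inequality. The expectation of $k_\eta(y+\nabla F(m))$ on an event is the density at zero of $y+\nabla F(m)$ plus independent noise of covariance $\eta^2I/N$, times the conditional probability of the event. The Gaussian parameters are continuous in $\eta$, so we compute them at $\eta=0$.

\begin{cor}\label{cor:none}
Let $J$ be a compact subset of $\{q\in(0,1):a(q)<\alpha(p(q))\}$. With high probability, $|\nabla F(m)|\ge c$ whenever $|m|^2\in J$.
\end{cor}

\begin{proof}
By \eqref{eq:sign}, $\Sigma<0$ and $b<1$ near $J$. The covariance of $\nabla h(m)$ is $(\xi'I+\xi''mm^\T)/N$. Hence the integral of $\E k_\eta(\nabla F(m))$ over a thin shell around $|m|^2=q$ has exponent $\Sigma(q)-L(q)+o_\eta(1)$. Apply Lemma~\ref{lem:vol}.
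\end{proof}

\section{Locally Stationary Measures --- The TAP Recursion}\label{sec:rec}

For a probability measure $\nu=f^2G_y$ with $f$ Lipschitz, the normalized Fisher information is
\[
\cI(\nu|G_y)=\frac4{N^2}\int|\nabla_Sf|^2dG_y .
\]
Given $\sigma\in S$, set $m^0=\sigma$, $q_0=1$ and $\chi_0=0$. For $k\ge0$ define
\[
z^{k+1}=y+\nabla h(m^k)-\chi_k\,\xi''(m^k\cdot m^{k-1})\,m^{k-1},\qquad m^{k+1}=\frac{z^{k+1}}{1+t_{k+1}},
\]
where $t_{k+1}\ge0$ solves $t_{k+1}(1+t_{k+1})=|z^{k+1}|^2$. Here $q_k=|m^k|^2$ and $\chi_k=1-q_k$, and terms with the factor $\chi_0$ are absent. For $k\ge1$ we have $t_k=q_k/\chi_k$ and $m^k=\chi_kz^k$. On $\Omega_N$ and for bounded $y$, the $z^k$ are bounded uniformly in $k$, so $\chi_k\ge c$ for $k\ge1$.

In the next statement $u\approx u'$ means $\int|u-u'|\,d\nu\to0$, and $u\lesssim u'$ means $(u-u')_+\approx0$.

\begin{prop}\label{prop:tap}
Let $\beta$ be arbitrary. Take any sequence of $h\in\Omega_N$, bounded vectors $y,v$, and measures $\nu$ with $\cI(\nu|G_y)\to0$. Put $\mu=\sigma\cdot(y+\nabla h(\sigma))$. For each fixed $k\ge1$:
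\begin{enumerate}
\item[(a)] $v\cdot\sigma\approx v\cdot m^k$, \ $\sigma\cdot m^k\approx q_k$, \ and \ $q_{k-1}-q_k\approx|m^{k-1}-m^k|^2$;
\item[(b)] $t_k\approx\xi'(q_{k-1})+\mu-\xi'(1)$;
\item[(c)] $h_p(\sigma)\approx h_p(m^k)+\xi_p(1)-\xi_p(q_k)-\chi_k\xi_p'(q_k)$ for every $p$;
\item[(d)] $|y+\nabla F(m^k)|+|\vartheta(q_k)-\mu+\xi'(1)|\lesssim C|q_{k-1}-q_{k+1}|^{1/2}$.
\end{enumerate}
Here $C$ does not depend on $k$. If $b\le1$ on $[0,1]$, the right side of \textup{(d)} can be replaced by $C/\sqrt k$.
\end{prop}

\noindent\textbf{Remark.} The errors are bounded and the sequences are arbitrary. So for every $\delta>0$ and large $N$, each error has $\nu$-mean at most $\delta+C_{\delta,k}\cI(\nu|G_y)$, uniformly in $h,y,v,\nu$. In this form the proposition can be applied to conditional laws and then averaged.

\begin{proof}
\emph{Step 1: Integration by parts.} Call a function of $\sigma$ tame if it and its derivatives of each order are bounded on $S$ in operator norm, uniformly in $N$. All $m^k$ and $z^k$ are tame. Let $s=y+\nabla h(\sigma)-(1+\mu)\sigma$. For a tame vector field $\phi$, put $U_\phi=\phi\cdot s+\trn\nabla\phi$. The divergence theorem on $S$ and the Cauchy--Schwarz inequality give $|\int U_\phi\,d\nu|\le C\sqrt{\cI}+C/N$. Apply this to the tame field $U_\phi\phi$ to get $\int U_\phi^2\,d\nu\to0$. Thus $U_\phi\approx0$.

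Say that a vector field $u$ has \emph{kernel} $M$, a matrix field of bounded operator norm, if
\[
\phi\cdot u\approx\trn(M^\T\nabla\phi)\quad\text{for every tame }\phi .
\]
We have shown that $-s$ has kernel $I$. The relation is pointwise in $\sigma$, so it is preserved under linear combinations whose coefficients are bounded functions of $\sigma$. Say that $M$ has \emph{degree} at most $k$ if it is a bounded linear combination, or an average of such combinations, of products of at most $k$ Hessians $X(x)$ with $|x|\le1$.

\emph{Step 2: The Jacobians.} Up to a matrix of bounded rank and norm, $\nabla m^k$ equals $J_k$, where $J_0=I$ and
\[
J_{k+1}=\chi_{k+1}\big(X(m^k)J_k-\chi_k\xi''(m^k\cdot m^{k-1})J_{k-1}\big).
\]
By Lemma~\ref{lem:reg}(b) we may compute traces in the full Fock space, where $X(x)$ is the sum of the creation and annihilation operators of a vector $e_x$. By induction, $J_k$ maps the vacuum to $\chi_1\cdots\chi_k\,e_{m^{k-1}}\otimes\cdots\otimes e_{m^0}$. A matrix of degree at most $j$ maps the vacuum to tensors of length at most $j$. Therefore, for $Y$ as in Lemma~\ref{lem:reg},
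\begin{align}
\trn(M^\T J_k)&\approx0&&\text{if }\deg M<k,\label{eq:W1}\\
\trn(M^\T YJ_k)&\approx\chi_k\langle Y,X(m^{k-1})\rangle\trn(M^\T J_{k-1})&&\text{if }\deg M\le k.\label{eq:W2}
\end{align}

\emph{Step 3: Induction.} We show that $d_k=m^k-m^{k+1}$ has a kernel $M_k$ of degree at most $k$, and that (b) holds for $t_{k+1}$.

Testing $-s$ against $\phi=s$ gives $|s|^2\approx1+\mu$, which is the same as $|z^1|^2\approx\mu(1+\mu)$. Since $s\cdot\sigma=-1$, it also gives $0\lesssim\mu$. Hence $t_1\approx\mu$ and $d_0\approx-\chi_1s$. This is the case $k=0$.

Assume the claim up to $k$. By \eqref{eq:W1}, $m^l\cdot d_j\approx0$ for $j\le k$ and $l>j$. Hence
\begin{equation}\label{eq:gram}
m^i\cdot m^l\approx q_l\qquad(i\le l\le k+1).
\end{equation}
Let $\Delta=q_k-q_{k+1}$. For $r\in[0,1]$ let $x_r=m^{k+1}+rd_k$ and $\rho_r=q_{k+1}+r\Delta$. For $i\le k$, \eqref{eq:gram} gives $x_r\cdot m^i\approx\rho_r$ and $\trn(M_k^\T J_i)\approx m^i\cdot d_k\approx\Delta$. So \eqref{eq:W2} yields
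\begin{equation}\label{eq:key}
\trn(M_k^\T Y\nabla x_r)\approx\Delta\big[r\chi_k\langle Y,X(m^{k-1})\rangle+(1-r)\chi_{k+1}\langle Y,X(m^k)\rangle\big].
\end{equation}
Test $d_k$ against $X(x_r)\phi$, whose Jacobian is $X(x_r)\nabla\phi+X(x_r;\phi)\nabla x_r$, and integrate in $r$. With $\bar X=\int_0^1X(x_r)dr$ and $\kappa=\int_0^1\xi''(\rho_r)dr$, we get from \eqref{eq:key}
\begin{align*}
\phi\cdot\big(\nabla h(m^k)-\nabla h(m^{k+1})\big)\approx{}&\trn\big((\bar XM_k)^\T\nabla\phi\big)+\chi_k(\xi''(q_k)-\kappa)\,\phi\cdot m^{k-1}\\
&+\chi_{k+1}(\kappa-\xi''(q_{k+1}))\,\phi\cdot m^k .
\end{align*}
By the definition of the recursion, this says that
\[
u=z^{k+1}-z^{k+2}-\kappa(\chi_{k+1}m^k-\chi_km^{k-1})\quad\text{has kernel }\bar XM_k .
\]
Testing against $m^{k+1}$ and using \eqref{eq:W2} gives $m^{k+1}\cdot u\approx\chi_{k+1}\kappa\Delta$. Equivalently,
\[
m^{k+1}\cdot z^{k+2}\approx t:=t_{k+1}-\kappa\Delta=t_{k+1}-\xi'(q_k)+\xi'(q_{k+1}).
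\]
Now $u$ differs from $(1+t)m^{k+1}-z^{k+2}$ by a combination of $d_k$ and $d_{k-1}$. So the latter vector has a kernel of degree at most $k+1$. Testing it against $z^{k+2}$ and using \eqref{eq:W1} gives $|z^{k+2}|^2\approx t(1+t)$. Since $t^2\lesssim|z^{k+2}|^2$, we have $0\lesssim t$. Hence $t_{k+2}\approx t$ and $d_{k+1}\approx\chi_{k+2}((1+t)m^{k+1}-z^{k+2})$. This completes the induction and proves (b).

\emph{Step 4: Conclusion.} Part (a) follows from \eqref{eq:gram} and from testing each $d_j$ against the constant $v$. Testing $d_k$ against $\nabla h_p(x_r)$ and using \eqref{eq:key} gives
\[
h_p(m^k)-h_p(m^{k+1})\approx\int_{q_{k+1}}^{q_k}(1-\rho)\xi_p''(\rho)\,d\rho ,
\]
and summing gives (c). Part (d) follows from (a) and the relations
\[
y+\nabla F(m^k)\approx z^{k+1}-z^k+\chi_k\xi''(q_k)d_{k-1},\qquad\vartheta(q_k)-\mu+\xi'(1)\approx t_k-t_{k+1}.
\]
If $b\le1$, then $\vartheta$ is nondecreasing. Up to negligible errors, $t_k-t_{k+1}$ is then nonnegative and nonincreasing in $k$, with bounded sum. So it is at most $C/k$, and so is $q_k-q_{k+1}$.
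\end{proof}

\section{Upper Bound on the Gap --- Metastable States}\label{sec:slow}

In this section $\xi$ is not quadratic. Call $q\in(0,1)$ \emph{admissible} if
\[
b<1\text{ on }[q,1),\qquad\Sigma(q)>0,\qquad\Sigma'(q)<0 .
\]
Fix such a $q$. For $|m|^2=q$, call a rotation covariant property of $(m,h)$ \emph{typical} if its conditional probability given $\nabla h(m)=\tilde\lambda m$ tends to one, uniformly over $|\tilde\lambda-\lambda(q)|\le\eta$.

\begin{lem}\label{lem:count}
There is $c_0>0$ such that the following holds for every small $\eta$ and every typical property. With probability at least $e^{-o_\eta(1)N}$, there are $e^{N(\Sigma(q)-o_\eta(1))}$ points with this property on the sphere $|m|^2=q$, at mutual distances at least $c_0$, each satisfying $\nabla h(m)=\tilde\lambda m$ for some $|\tilde\lambda-\lambda|\le\eta$.
\end{lem}

\begin{proof}
The compression of $X(m)$ to $m^\perp$ is a GOE matrix independent of $\nabla h(m)$. So it is typical that the compression of $\tilde\lambda-X(m)$ is at least $cI$ and has determinant $e^{N(L+o_\eta(1))}$. The bound in Lemma~\ref{lem:reg}(a), with a larger constant, is also typical, since the conditioning changes $h$ by a function with bounded derivatives. Let $\cN$ count the critical points on the sphere with $|\tilde\lambda-\lambda|\le\eta$ that have these properties and the given one. They are $c_0$-separated. The Kac--Rice formula \cite[Chapter 6]{AW} gives $\E\cN=e^{N(\Sigma+o_\eta(1))}$. By the Paley--Zygmund inequality it suffices to show that $\E\cN^2\le e^{N(2\Sigma+o_\eta(1))}$.

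For a pair of counted points let $r=m\cdot m'/q$. The sum of $r$ over all ordered pairs is nonnegative, so at least a fraction $\eta/2$ of the pairs have $r>-\eta$. Diagonal pairs contribute $\E\cN$, which is harmless as $\Sigma>0$. By separation and continuity, it remains to bound the two-point Kac--Rice exponent for each $r\in[0,1)$.

Let $\rho(r)=\xi'(qr)/\xi'(q)$, and define $u,v\ge1$ by
\[
u^2=\frac{1-\rho^2}{1-r^2},\qquad v^2=\rho'(1)=\frac ba>1 .
\]
The volume of pairs and the gradient components orthogonal to both points contribute $-\log u$ to the exponent, relative to the square of the first moment. In the plane of the two points the gradients have a nondegenerate law, by Hermite interpolation, because $\xi$ has a term of degree at least $3$. Let $e,e'$ be the directions of $m,m'$, and let $\Pi$ be the reflection exchanging them. On vectors $(w,\Pi w)$, the covariance of the two gradients acts as $\xi'(q)/N$ times
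\[
\mathsf C=I+\rho\Pi+v^2ee^\T+\rho'e'e'^\T .
\]
By the Sherman--Morrison formula, $e\cdot\mathsf C^{-1}e=1/(v^2+W)$, where
\[
W=\frac{1-\rho^2+\rho'(1-r\rho)}{1-r\rho+\rho'(1-r^2)} .
\]
The two-point exponent is therefore at most $2\Sigma+\Xi(r)+o_\eta(1)$, with
\begin{equation}\label{eq:Xi}
\Xi(r)=\kappa\,\frac{W-1}{W+v^2}-\log u,\qquad\kappa=\frac{(1+b)^2}{a+b}.
\end{equation}
Clearly $\Xi(0)=0$. We claim that
\begin{equation}\label{eq:Xineg}
\Xi<0\text{ on }(0,1)\quad\text{whenever }\Sigma(q)\ge0\text{ and }b(q)<1 .
\end{equation}
We have $2\Sigma=2\log v+1+b-\log b-\kappa$, and $1+b-\log b<(1+b)^2/(2b)$. So $\Sigma\ge0$ gives
\[
\kappa<\frac{4v^2\log v}{v^2-1}.
\]
The polynomial $\rho$ maps the unit disc into itself, so $\rho'\le u^2$ by the Schwarz--Pick lemma. Hence $\omega=\operatorname{artanh}r-\operatorname{artanh}\rho$ increases from $0$ to $\log v$, and $1<u\le e^\omega\le v$. Since $1-r\rho=(1-r^2)u\cosh\omega$,
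\[
W=\frac{u^2+\rho'u\cosh\omega}{u\cosh\omega+\rho'}\le1+\frac{(u^2-1)\cosh\omega}{u+\cosh\omega},
\]
where we used that the middle expression increases with $\rho'$. As $\cosh\omega\le(v^2+1)/(2v)$,
\[
\kappa\,\frac{W-1}{W+v^2}\le\kappa\,\frac{u^2-1}{(u+v)^2}\le\kappa\,\frac{u^2-1}{4uv}<\frac{\log v}{\sinh\log v}\,\sinh\log u\le\log u .
\]
This proves \eqref{eq:Xineg} and the lemma.
\end{proof}

Next we show that a typical such point is surrounded by a bottleneck. Put
\[
\zeta(r)=\xi(q+\chi r)-\xi(q)-\chi\xi'(q)r,\qquad\varphi(q)=\frac{q\lambda\xi'}D+V(q).
\]
Let $f_m$ be the piecewise linear function of $\sigma\cdot m$ that equals $1$ for $|\sigma\cdot m-q|\le\eps$ and $0$ for $|\sigma\cdot m-q|\ge2\eps$. Let $\nu_m\propto f_m^2G$.

\begin{lem}\label{lem:band}
For every small $\eps$ there is $c_1>0$ such that the following are typical for all small $\eta$:
\begin{enumerate}
\item[(i)] $\int f_m^2e^{Nh}d\sigma\ge e^{N(\varphi(q)-C\eta)}$ and $\cE(f_m)\le e^{-2c_1N}G(f_m^2)$;
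\item[(ii)] $\nu_m\big(|h(\sigma)-h(m)-\zeta(1)|>C\eps\big)\le e^{-c_1N}$;
\item[(iii)] $\int_{f_m=0}e^{Nh}d\sigma\ge e^{N(\cF_1-c_1/2)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e=m/\sqrt q$. Write $\sigma=\sqrt s\,e+\sqrt{1-s}\,x$ with $x\perp e$, and let $u=\sigma\cdot m=\sqrt{qs}$. The fields $h(\sqrt s\,e)$ and $\tilde h_s(x)=h(\sigma)-h(\sqrt s\,e)$ are independent. After the conditioning, the first is uniformly within $o(1)$ of $\tilde\lambda u\xi'(u)/D$ with probability tending to one. The second is centered, with variance $w(s)/N$, where
\[
w(s)=\xi(1)-\xi(s)-(1-s)\xi'(u)^2/\xi'(q).
\]
By Markov's inequality, the weight of $\{s\in J\}$ for a fixed interval $J$ typically has exponent at most $\max_J\Phi+C\eta$, where
\[
\Phi(s)=\frac{\lambda u\xi'(u)}D+\frac12\log(1-s)+\frac{w(s)}2 .
\]
Here $\lambda$ and $D$ are evaluated at $q$. Direct differentiation gives $\Phi(q)=\varphi(q)$, $\Phi'(q)=0$ and
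\begin{align*}
4\Phi''(q)&=\frac{\lambda D'}D-\frac1{q\chi}-\frac2{\chi^2}+2\xi''-\frac{\chi\xi''^2}{\xi'}-\chi\xi''',\\
2\Sigma'(q)&=\frac1q-\frac{\xi''}{\xi'}+\frac2\chi-2\chi\xi''+\chi^2\xi'''-\frac{\lambda^2+2q\lambda\lambda'}D+\frac{q\lambda^2D'}{D^2}.
\end{align*}
Substituting $D'=2\xi''+q\xi'''$ and $\lambda'=\chi^{-2}-\xi''+\chi\xi'''$, we obtain
\begin{equation}\label{eq:ward}
\Sigma'(q)=2\Big(\frac{q\lambda}D-\chi\Big)\Phi''(q),\qquad\frac{q\lambda}D-\chi=\frac{\chi(1-a)}{a+b}>0 .
\end{equation}
Since $\Sigma'(q)<0$, the function $\Phi$ has a strict local maximum at $q$.

The conditioned field $\tilde h_q$ is a spherical model with mixture $\zeta$, and $(1-r)^2\zeta''(r)=b(q+\chi r)<1$. By \eqref{eq:RS} its free energy is $\zeta(1)/2=w(q)/2$. Since $h$ is Lipschitz, this gives the first bound in (i). The second follows because $\Phi$ is strictly below $\Phi(q)$ on the support of $\nabla f_m$.

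Restricting the first moment to $|\tilde h_s(x)-w(s)|>\eps$ lowers its exponent by $c\eps^2$, which gives (ii). Finally, the restriction of $h$ to $m^\perp$ is independent of $\nabla h(m)$, and its free energy tends to $\cF_1$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}(2)]
Since $\beta>\beta_*$, the number $q_+=\sup\{q:a(q)>\alpha(p(q))\}$ lies in $(0,1)$. On $[q_+,1)$ we have $a\le\alpha(p(q))<1$, so $b<1$ by \eqref{eq:sign}. Also $\Sigma(q_+)=0$, while $\Sigma>0$ at points arbitrarily close to $q_+$ on its left. By the mean value theorem there is an admissible $q$.

With high probability $Z\le e^{N(\cF_1+c_1/2)}$. Moreover $\Var_G(f)\ge G(f=0)\,G(f^2)$ for every $f$. So the two lemmas give $\gap\le e^{-c_1N}$ with probability at least $e^{-o_\eta(1)N}$, where $c_1$ does not depend on $\eta$. Changing $h$ by $\delta$ in the uniform norm changes $N^{-1}\log\gap$ by at most $4\delta$, so this quantity is $C/\sqrt N$-Lipschitz in $g$. Taking $\eta$ small, Gaussian concentration gives $\gap\le e^{-c_1N/2}$ with high probability.
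\end{proof}

\section{Barriers for Multiple Copies}\label{sec:copies}

\subsection{Local Minima Consist of TAP States}
Let $\xi$ be even and let $Q\succ0$ be a local minimum of $I_n$. For large $K$, the function $I_n+K\|\cdot-Q\|_F^2$ is minimized only at $Q$. Let $\langle\cdot\rangle$ denote the average under the measure proportional to $e^{-NK\|R-Q\|_F^2}G^{\otimes n}$, and let $\tilde\sigma$ be a second sample from it. By the large deviation principle, $\E\langle\|R-Q\|_F^2\rangle\to0$. Therefore the Fisher information, relative to $G$, of the law of each copy given the others tends to zero on average.

Apply Proposition~\ref{prop:tap} with $y=0$ to these conditional laws. By part (a), among $k\le k_0$ there is one for which the right side of (d), summed over the copies, has mean $O(k_0^{-1/2})+o(1)$. Letting $k_0\to\infty$ slowly, we find $k=k_N$ such that $m(j)=m^k(\sigma(j))$ and $q(j)=|m(j)|^2$ satisfy part (c) and
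\begin{equation}\label{eq:states}
\begin{gathered}
\nabla F(m(j))\approx0,\qquad\sigma(j)\cdot\nabla h(\sigma(j))\approx\xi'(1)+\vartheta(q(j)),\\
Q_{ij}\approx m(i)\cdot m(j)\ \ (i\ne j),\qquad\sigma(i)\cdot\tilde\sigma(j)\approx m(i)\cdot\tilde m(j).
\end{gathered}
\end{equation}
Here $\approx$ refers to $\E\langle\cdot\rangle$, and the second line comes from using part (a) twice. Gaussian integration by parts gives, for every $p$,
\begin{equation}\label{eq:sumrule}
\sum_j\E\langle h_p(\sigma(j))\rangle=\sum_{i,j}\E\big\langle\xi_p(R_{ij})-\xi_p(\sigma(i)\cdot\tilde\sigma(j))\big\rangle .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:copies}(1)]
Pass to a subsequential limit of the law of $(q(j))_{j\le n}$. By Corollary~\ref{cor:none}, in the limit each $q(j)$ belongs to
\[
\mathcal Z=\{0\}\cup\{q\in(0,1):a(q)\ge\alpha(p(q))\}.
\]
Also $|Q_{ij}|\le\sqrt{q(i)q(j)}$ for $i\ne j$. The subtracted term in \eqref{eq:sumrule} is nonnegative, since it is a multiple of $\E|\langle\sum_j\sigma(j)^{\otimes p}\rangle|^2$. Multiply \eqref{eq:sumrule} by $p$ and sum over $p$. By \eqref{eq:states} and the arithmetic--geometric mean inequality,
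\[
\sum_j\E\,\vartheta(q(j))\le\sum_{i\ne j}Q_{ij}\xi'(Q_{ij})\le(n-1)\sum_j\E\,q(j)\xi'(q(j)).
\]
If $\beta<\beta_n$, every nonzero $q\in\mathcal Z$ has $a(q)<\alpha_n(q)$. This is the same as $\vartheta(q)>(n-1)q\xi'(q)$. Hence all $q(j)$ vanish and $Q=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:miss}]
Since $\beta_n\ge\beta_*$, we may assume $\beta\ge\beta_*$. Let $q_*$ be the minimizer in \eqref{eq:betastar}. Since $\gamma_2=0$, the set $\mathcal Z\setminus\{0\}$ shrinks to $q_*$ as $\beta\downarrow\beta_*$. At $(\beta_*,q_*)$ we have $\Sigma=0$ and $b<1$.

Fix $\eps>0$, and take $\beta-\beta_*$ and $\eta$ small. We claim that with high probability all $m,m'$ with $|\nabla F|\le\eta^2$ and squared norms close enough to $q_*$ satisfy
\[
|h_p(m)-q_*\lambda\xi_p'(q_*)/D|\le\eps,\qquad\operatorname{dist}\big(m\cdot m'/q_*,\{0,\pm1\}\big)\le\eps .
\]
For the first bound, $q\lambda\xi_p'(q)/D$ is the conditional mean of $h_p(m)$ given $\nabla F(m)=0$. A deviation costs $e^{-c\eps^2N}$, while the complexity is close to zero, so Lemma~\ref{lem:vol} applies. For the second bound, apply Lemma~\ref{lem:vol} at both points. As $\xi$ is even, the resulting exponent at $m\cdot m'=q_*r$ is close to $\Xi(|r|)$, which is negative by \eqref{eq:Xineg}.

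Let $n'$ be the number of $j$ with $q(j)>q_*/2$. Insert Proposition~\ref{prop:tap}(c) and \eqref{eq:states} into \eqref{eq:sumrule}:
\[
\sum_j\E\big\langle h_p(m(j))-(1-q(j))\xi_p'(q(j))\big\rangle=\sum_{i,j}\E\big\langle\xi_p(m(i)\cdot m(j))-\xi_p(m(i)\cdot\tilde m(j))\big\rangle+o(1).
\]
By the claim, the right side is $\xi_p(q_*)M+O(\eps)$, where $M$ is a difference of expected numbers of pairs and does not depend on $p$. For $\gamma_p\ne0$, dividing by $\xi_p(q_*)$ gives
\[
\frac p{q_*}\Big(\frac{q_*\lambda}D-\chi\Big)\E\langle n'\rangle=M+O(\eps).
\]
The bracket is positive by \eqref{eq:ward}. Using two values of $p$ gives $\E\langle n'\rangle=O(\eps)$, with a constant depending only on $n$ and $\xi_0$. If $Q\ne I$, however, \eqref{eq:states} forces $n'\ge2$ with probability tending to one. This is a contradiction for small $\eps$.
\end{proof}

\subsection{Pure Models}
Let $\xi=\beta^2x^p$ with $p\ge4$ even, and write $\alpha=\alpha(p)$. Now $a=\beta^2pq^{p-2}\chi^2$, $b=(p-1)a$ and $\varphi(q)=q\lambda/p+V(q)$. By \eqref{eq:sign}, $(p-1)\alpha<1$. Also
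\[
2\Sigma'=\frac{(1-a)(1-b)}{pa^2}\,a'.
\]
So $q$ is admissible whenever $q>(p-2)/p$ and $\alpha<a(q)<1/(p-1)$.

\begin{lem}\label{lem:lower}
If $q$ is admissible, then $\cF_n(Q_q)\ge\Sigma(q)+n\varphi(q)$.
\end{lem}

\begin{proof}
Take the points $m$ given by Lemmas~\ref{lem:count} and~\ref{lem:band}, on the event $\Omega_N$. Their bands may intersect, and we use the recursion to tell them apart. By Lemma~\ref{lem:band}(i), Proposition~\ref{prop:tap} applies to $\nu_m$. By (ii), with $\nu_m$-probability tending to one,
\[
\mu=ph(\sigma)=q\lambda+p\zeta(1)+O(\eps+\eta)=\xi'(1)+\vartheta(q)+O(\eps+\eta).
\]
The scalar recursion $t_k=\xi'(q_{k-1})+\vartheta(q)$ with $q_0=1$ has $q_k\downarrow q$, because $\vartheta$ is strictly increasing on $[q,1)$. Given $\delta<c_0/2$, choose $k$ large, then $\eps$ small, then $\eta$ small. By Proposition~\ref{prop:tap}(a,b), both $q_k$ and $m\cdot m^k(\sigma)$ are then close to $q$. So $|m^k(\sigma)-m|\le\delta$ with $\nu_m$-probability tending to one.

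By (a) again, independent samples from $\nu_m$ have overlaps within $2\delta$ of $q$. Hence the set
\[
\big\{\|R-Q_q\|_\infty\le2\delta,\ |m^k(\sigma(1))-m|\le\delta\big\}
\]
has $\nu_m^{\otimes n}$-measure at least $1/2$. These sets are disjoint for distinct $m$. So, with probability at least $e^{-o_\eta(1)N}$, the constrained partition function has exponent at least $\Sigma+n\varphi-o_\eta(1)$. Use concentration, and let $\eta\to0$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:copies}(2)]
Let $q=\sup\{s:a(s)>\max(\alpha,\alpha_n(s))\}\in(0,1)$. In both cases below we check that $q>(p-2)/p$ and $b(q)<1$. Then all points slightly to the left of $q$ are admissible. By Lemma~\ref{lem:lower} and upper semicontinuity,
\begin{equation}\label{eq:low}
\cF_n(Q_q)\ge\Sigma(q)+n\varphi(q).
\end{equation}
It remains to show that $\cF_n(Q)$ is strictly smaller than the right side for $Q\ne Q_q$ near $Q_q$.

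\emph{Case 1: $a(q)=\alpha_n(q)\ge\alpha$.} The ratio $a/\alpha_n$ is strictly log-concave and exceeds $1$ somewhere to the left of $q$. So its derivative at $q$ is negative. This gives $(p-2)\chi<q$, and hence $q>(p-2)/p$ and $b(q)<1$. Written in terms of $b$, the negativity of this derivative is
\begin{equation}\label{eq:long}
b<\frac{1+(n-1)a^2}n .
\end{equation}
By Jensen's inequality, $\cF_n(Q)\le\mathcal A(Q):=\frac12\log|Q|+\frac12\Sum\xi(Q)$. Using $nq/\chi=(1-a)/a$, we find
\[
\mathcal A(Q_q)=nV(q)+\frac12\Big(1-a-\log a+\frac{(1-a)^2}{pa}\Big)=\Sigma(q)+n\varphi(q).
\]
With $e=\mathbf1/\sqrt n$ we have $\chi Q_q^{-1}=I-(1-a)ee^\T$. The off-diagonal entries of $Q_q^{-1}$ equal $-\xi'(q)$, so $Q_q$ is a critical point of $\mathcal A$. For a symmetric $H$ with zero diagonal,
\[
-2\chi^2\nabla^2\mathcal A[H,H]=\big(\|H\|_F^2-2(1-a)|He|^2+(1-a)^2(e\cdot He)^2\big)-b\|H\|_F^2 .
\]
Decompose $H$ orthogonally into a part with constant off-diagonal entries, a part $H_{ij}=u_i+u_j$ with $\sum u_i=0$, and a part with zero row sums. On these spaces the form in brackets has eigenvalues
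\[
\frac{1+(n-1)a^2}n,\qquad\frac{2+(n-2)a}n,\qquad1 .
\]
The first is the smallest. By \eqref{eq:long}, $Q_q$ is a strict local maximum of $\mathcal A$.

\emph{Case 2: $a(q)=\alpha>\alpha_n(q)$.} Here $\Sigma(q)=0$ and $b(q)<1$. Since $a$ increases on $(0,(p-2)/p]$, we have $q>(p-2)/p$. Let $\kappa=\chi q^{(p-2)/2}$, so that $\beta^2p\kappa^2=\alpha$. For $v\in\R^n$ put
\[
w=(v_j^{p-1})_{j\le n},\qquad P=vv^\T,\qquad\Delta=Q-P .
\]
The equation $\Delta w=\kappa v$ holds at $Q=Q_q$, $v=\sqrt q\,\mathbf1$. Its Jacobian in $v$ there is
\[
q^{(p-2)/2}\big[((p-2)\chi-nq)I-q\mathbf1\mathbf1^\T\big],
\]
which is invertible because $(p-2)\chi<2q$. So it has a solution $v$ depending continuously on $Q$ near $Q_q$.

We use \eqref{eq:Ko} with this $P$, with $\Lambda=\Delta^{-1}$, and with $x=(1-\alpha)\kappa/(\alpha\,v\cdot w)$. Near $Q_q$ we have $x<1$, because $\alpha>\alpha_n(q)$. Since $\xi'(P)=\beta^2p\,ww^\T$ has rank one,
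\[
\tr(\Lambda Q)-n=\frac{v\cdot w}\kappa,\qquad\frac{|\Lambda-x\xi'(P)|}{|\Lambda|}=\alpha,\qquad\Sum\theta(P)=\beta^2(p-1)(v\cdot w)^2 .
\]
In particular $\Lambda\succ x\xi'(P)$. Eliminating $\log\alpha$ by \eqref{eq:alpha}, the bound becomes
\[
\cF_n(Q)\le\frac{1+(p-1)\alpha}{p\kappa}\sum_jv_j^p+\frac12\log|\Delta|+\frac12\Sum\big(\xi(P+\Delta)-\xi(P)-\Delta\odot\xi'(P)\big).
\]
Since $\Delta_{jj}=1-v_j^2$, as $Q\to Q_q$ the right side equals
\[
\sum_j\psi(v_j^2)-\frac{1-b+o(1)}{4\chi^2}\sum_{i\ne j}\Delta_{ij}^2,\qquad\psi(s)=\frac{1+(p-1)\alpha}{p\kappa}s^{p/2}+V(s).
\]
We have $\psi(q)=\varphi(q)$ and $2\psi'(s)=\beta\sqrt p\,s^{p/2-1}(\ell(\alpha)-\ell(a(s)))$, where $\ell(a)=a^{-1/2}+(p-1)a^{1/2}$. The function $\ell$ decreases near $\alpha$, and $a$ decreases near $q$. So $\psi$ has a strict local maximum at $q$, and $\cF_n(Q)<n\varphi(q)$ for $Q\ne Q_q$ near $Q_q$.
\end{proof}

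\begin{proof}[Proof of Corollary~\ref{cor:pure}]
We have $\beta_n=\beta_*$ exactly when $\alpha_n((p-2)/p)\le\alpha$, that is, when $n\ge n_*$. The inequality $(p-1)\alpha<1$ gives $n_*\ge3$. It also shows that the infimum defining $\beta_1$ is attained at $q=(p-2)/(p-1)$ and equals $T_{sh}^{-2}$.

Suppose that $\beta_{n+1}=\beta_n$, and let $q$ be a minimizer for $\beta_n$. Then it is also one for $\beta_{n+1}$, and $\alpha\ge\alpha_n(q)>\alpha_{n+1}(q)$. So $q$ is a local maximum of $a$, which forces $q=(p-2)/p$ and $\beta_n=\beta_*$. Finally, \eqref{eq:alpha} gives $1/6<\alpha(4)<1/5$ and $1/\alpha(p)\sim p\log p$.
\end{proof}

\section{Lower Bound on the Gap --- Stochastic Localization}\label{sec:fast}

Assume that $\beta<\beta_*$. Then $a\le(\beta/\beta_*)^2\alpha(p(q))$ on $(0,1)$, and $b(0)=a(0+)$. By \eqref{eq:sign}, $b\le1-c$ on $[0,1]$. Let $\bar q:[0,\infty)\to[0,1)$ be the inverse function of $\vartheta$. Since $X(0)$ is a GOE matrix, with high probability $A\succeq cI$ near the origin. Together with Corollary~\ref{cor:none} and the divergence of $\lambda$ at $1$, this gives
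\begin{equation}\label{eq:trivial}
|\nabla F(m)|\ge c|m|\quad\text{for all }|m|<1 .
\end{equation}
We work on these events and on $\Omega_N$.

Given a probability measure $\nu=f^2G$, sample $\sigma\sim\nu$ and let $y_t=t\sigma+B_t$, where $B$ is a Brownian motion with covariance $I/N$. In this section $\E$ averages over $(\sigma,B)$. Given the path up to time $t$, the law of $\sigma$ is $\nu_t\propto f^2G_{y_t}$. Its mean $M^\nu_t$ is a martingale, and $y_t-\int_0^tM^\nu_sds$ is a Brownian motion with covariance $I/N$. Let $M(y)$ be the mean of $G_y$, and let $\cH(t)=\E\KL(\nu_t|G_{y_t})$, so that $\cH(0)=\Ent_G(f^2)$. The chain rule and Girsanov's theorem give
\begin{align}
\cH(0)-\cH(t)&=\frac N2\int_0^t\E|M^\nu_s-M(y_s)|^2ds\label{eq:ent1}\\
&=\frac N2\int_0^t\E|M_s^\nu|^2ds-\E\log\int e^{N\sigma'\cdot y_t-Nt/2}\,G(d\sigma').\label{eq:ent2}
\end{align}

\begin{lem}\label{lem:large}
For every large constant $T$ we have $\cH(T)\le2\cE(f)+e^{-cN}(1+\cH(0))$.
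\end{lem}

\begin{proof}
Let $\iota$ be the indicator of $\{|y_T|\ge T/2,\ \sigma\cdot y_T\ge|y_T|/2\}$. Given $\sigma$, the probability $\eps_N$ of $\iota=0$ is at most $e^{-cN}$ and does not depend on $\sigma$. Split $\cH(T)$ by the chain rule, revealing $\iota$ first.

On $\iota=1$, the conditioned measure $G_{y_T}$ lives on a convex cap, where its potential has Hessian at least $N(T/4-C)\ge N$. By the Bakry--\'Emery criterion \cite{BGL}, this part contributes at most $2\cE(f)$. Conditioning on $\iota=0$ does not change the law of $\sigma$, so that part contributes at most $\eps_N\cH(0)$. Finally, for $|y|\ge T/2$ the complement of the cap has $G_y$-measure between $e^{-CN|y|}$ and $e^{-cN}$. So the relative entropy of $\iota$ given $y_T$ has mean at most $CN\E[|y_T|(1-\iota)]+2e^{-cN}$, which is exponentially small.
\end{proof}

\subsection{An Inequality with a Macroscopic Defect}
Let $\hat m_t$ be the $k$th iterate of the recursion with field $y_t$, started at $\sigma$. Put
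\[
\err_t(m)=|y_t+\nabla F(m)|+\big||m|^2-\bar q(t)\big|+|\sigma\cdot m-\bar q(t)| .
\]
Suppose that $\cI(\nu|G)\to0$. Apply Proposition~\ref{prop:tap} with $y=0$, use \eqref{eq:trivial}, and let $k\to\infty$. This gives $h(\sigma)\approx\xi(1)$ and $\sigma\cdot\nabla h(\sigma)\approx\xi'(1)$. Next, $\E\,\cI(\nu_t|G_{y_t})=\cI(\nu|G)$ and $\sigma\cdot y_t\approx t$. Applying the proposition to $\nu_t$, we get for $t\le T$
\begin{equation}\label{eq:track}
\limsup_N\E\min(1,\err_t(\hat m_t))\le\frac C{\sqrt k},\qquad\limsup_N\E|M_t^\nu|^2\le\bar q(t).
\end{equation}
For the second bound, part (a) shows that $M^\nu_t$ is close to the $\nu_t$-mean of $\hat m_t$; then use Jensen's inequality and let $k\to\infty$.

\begin{lem}\label{lem:defect}
For each $\delta>0$ there is $C_\delta$ such that, with high probability, for all Lipschitz $f$,
\[
\Ent_G(f^2)\le C_\delta\,\cE(f)+\delta N\,G(f^2).
\]
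\end{lem}

\begin{proof}
Assume $G(f^2)=1$, and work on the event $Z\le e^{N(\xi(1)+\delta)/2}$. First let $\cI(\nu|G)\to0$. In the last integral of \eqref{eq:ent2}, at time $T$, keep only the cap $\sigma'\cdot y_T\ge|y_T|\sqrt{T/(1+T)}$. It has volume $(1+T)^{-N/2}e^{o(N)}$ and lies within $C/\sqrt T$ of $\sigma$. Since $|y_T|^2\approx T(1+T)$ and $h(\sigma)\approx\xi(1)$, the expected logarithm is at least
\[
\frac N2\Big(\xi(1)+T-\log(1+T)-\delta-\frac C{\sqrt T}-o(1)\Big).
\]
On the other hand, with $q=\bar q(T)$,
\[
\int_0^T\bar q(t)\,dt=(T+1)q+\log(1-q)+\xi(q)=T-\log(1+T)+\xi(1)+O(1/T).
\]
By \eqref{eq:ent2}, \eqref{eq:track} and Lemma~\ref{lem:large}, letting $T\to\infty$, we get $\limsup\cH(0)/N\le\delta/2$. So there is $\eps>0$ such that $\cH(0)\le\delta N$ whenever $\cI(\nu|G)\le\eps$ and $N$ is large.

If $\cI(\nu|G)>\eps$, then $\cE(f)>\eps N/4$. In this case \eqref{eq:ent1} and Lemma~\ref{lem:large} give $\cH(0)\le CN+C\cE(f)\le C_\delta\cE(f)$.
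\end{proof}

\subsection{The TAP Solution along the Path}
In this subsection $\nu=G$, and $T$ is a large constant. For small constants $c_2,\delta_2>0$, let
\[
\ell(t)=c_2\quad(t\le T),\qquad\ell(t)=t-3t^{2/3}\quad(t>T).
\]
Let $\tau$ be the supremum of the times up to which there is a continuous family $m_t(v)$, $|v|\le\delta_2$, with
\[
m_0(0)=0,\qquad-\nabla F(m_t(v))=y_t+v,\qquad A(m_t(v))\succ\ell(t)I .
\]
By the inverse function theorem the family is unique. So it is adapted to the path $y$, and $\tau$ is a stopping time.

\begin{lem}\label{lem:branch}
For suitable $c_2,\delta_2$, with high probability in $h$, the event $\tau<\infty$ has probability at most $e^{-cN}$.
\end{lem}

\begin{proof}
\emph{Step 1: Stability.} Fix $t_0>0$. We show that there are $c,\delta>0$ such that, for each $t\in[t_0,T]$, with high probability every $m$ with $\err_t(m)\le\delta$ has $A(m)\succeq cI$.

By \eqref{eq:RS}, for any $c'>0$ we have $Z\ge e^{-c'N}e^{N\xi(1)/2}$ with high probability. It is therefore enough to bound the probability of failure, on $\Omega_N$, after weighting the disorder by $Ze^{-N\xi(1)/2}$. Under this law $\sigma$ is uniform, and $h(x)=\xi(\sigma\cdot x)+\tilde h(x)$ with $\tilde h$ an independent copy of the model.

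Let $|m|^2=\sigma\cdot m=q=\bar q(t)$ and $d=\sigma-m$, so that $d\perp m$, $|d|^2=\chi$ and $t+\xi'(q)=q/\chi$. The equation $y_t+\nabla F(m)=0$ says that $\nabla\tilde h(m)+B_t=z$, where $z=(1+\chi\xi'')m-(q/\chi)d$. The left side has covariance $\mathsf C/N$, with
\[
\mathsf C=\frac q\chi I+\xi''mm^\T,\qquad\mathsf C^{-1}z=\frac\chi qm-d,\qquad z\cdot\mathsf C^{-1}z=1+b .
\]
Points $m$ with approximately these overlaps have volume $(2\pi eq\chi/N)^{N/2}$ at the exponential scale. Volume times density thus has exponent $\log\chi-b/2=-L(q)$. By Lemma~\ref{lem:vol} and continuity in the parameters, it suffices to show that $A(m)\succeq cI$ with high conditional probability.

Put $e=m/\sqrt q$. Gaussian regression gives the conditional mean of $X(m)$ as
\[
\xi''dd^\T+\big((2-q)\xi''+q\chi\xi'''\big)ee^\T .
\]
Its fluctuation on $e^\perp$ is a GOE matrix of variance $\xi''$. The projection of $X(m)e$ to $e^\perp$ is an independent centered Gaussian vector with covariance $(\xi''+q\xi'''-\chi\xi''^2)I/N$. The entry $e\cdot X(m)e$ has variance $O(1/N)$.

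By \eqref{eq:sc} and concentration, the compression of $A(m)$ to $e^\perp$ is at least $cI$ with high probability, since $\xi''|d|^2\chi=b<1$. Its Schur complement concentrates exponentially around
\[
\lambda+2q\lambda'-(2-q)\xi''-q\chi\xi'''-\chi(\xi''+q\xi'''-\chi\xi''^2)=\frac{(1-b)(1+q-b)}{\chi^2}>0 .
\]
This proves the assertion. Take $t_0$ so small that, for $t\le t_0$, it follows from the bound on $A$ near the origin.

\emph{Step 2: Tracking.} We claim that for each $\delta>0$ there is $k$ such that $\sup_{t\le T}\err_t(\hat m_t)\le\delta$ with high probability. Replace $y_t$ by its projection on the ball of radius $2T+2$, which with high probability changes nothing. For fixed $k$ and $t$, $\min(1,\err_t(\hat m_t))$ is then a Lipschitz function of $(\sigma,B_t)$. Let $\psi(\sigma)$ be its mean over $B_t$.

The measure $\nu'\propto e^{Ns\psi}G$ has Fisher information at most $C_ks^2$. So for small $s>0$ and large $N$, \eqref{eq:track} gives $\nu'(\psi)\le2C/\sqrt k$. Since $G(e^{Ns\psi})\le e^{Ns\nu'(\psi)}$, we have $\psi\le3C/\sqrt k$ with high $G$-probability. Gaussian concentration in $B_t$, a fine grid of times, and the modulus of continuity of $B$ prove the claim.

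\emph{Step 3: Continuation.} Use Step 1 on a fine grid, and Step 2 with $\delta$ small. With high probability, for all $t\le T$, the point $\hat m_t$ is an approximate critical point at the center of a ball of fixed radius on which $A\succ c_2I$. For small $\delta_2$, strong concavity gives a unique solution $m_t(v)$ in this ball. It is continuous in $(t,v)$, and $m_0(0)=0$.

With high probability we also have $\sigma\cdot y_t\ge t-t^{2/3}$ for all $t\ge T$. For these times any solution has $\lambda\ge|y_t|-C$. Hence $\lambda'>0$ and $A\succeq(\lambda-C)I\succ\ell(t)I$, so the family continues forever.
\end{proof}

The next two estimates compare the TAP solution with the true mean. Put $\mathsf r(m)=\trn A(m)^{-1}-\chi$.

\begin{lem}\label{lem:fine}
With high probability:
\begin{enumerate}
\item[(a)] if $A(m)\succeq c_2I$, then $|A^{-1}\nabla\mathsf r|\le C(\chi^3N^{-1/2}+\chi^2N^{-1})$;
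\item[(b)] if $|y|\ge N/2$ and $-\nabla F(m)=y$, then $|M(y)-m|\le CN^{-3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) When $\chi$ is bounded below, this follows from \eqref{eq:sc} and Lemma~\ref{lem:reg}(c), applied to a smooth function equal to $1/(\lambda-x)$ for $c_2/2\le\lambda-x\le C$. For small $\chi$, put
\[
U=(I-\chi X+\chi^2\xi''I)^{-1},\qquad\kappa=2\chi^2\lambda'=2+O(\chi^2).
\]
Then $(\lambda-X)^{-1}=\chi U=\chi I+\chi^2(X-\chi\xi'')U$. The Sherman--Morrison formula gives
\[
A^{-1}m=\frac{\chi^2Um}{\chi+\kappa\,m\cdot Um},\qquad
\mathsf r=\chi^2\Psi-\frac\chi N\,\frac{\kappa|Um|^2}{\chi+\kappa\,m\cdot Um},
\]
where $\Psi=\trn((X-\chi\xi'')U)$. By \eqref{eq:sc} the semicircle average corresponding to $\Psi$ vanishes, so $|\Psi|+|\nabla\Psi|\le C/\sqrt N$ by Lemma~\ref{lem:reg}(c). The last fraction is bounded and has bounded gradient. Now use $\nabla\chi=-2m$, $\|A^{-1}\|\le C\chi$ and $|A^{-1}m|\le C\chi^2$.

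(b) Let $r=|y|$, $e=y/r$ and $u=r(1-\sigma\cdot e)$, so that $|\sigma-e|^2=2u/r$. If $h$ is replaced by $0$, then $u$ is stochastically dominated by a gamma variable of shape $(N-1)/2$ and rate $N$. Since $|h|\le C$, it follows that $G_y(u^2)\le C$. The divergence theorem for constant vector fields gives
\[
G_y\big(y+\nabla h-(r-u+\sigma\cdot\nabla h+1-1/N)\sigma\big)=0 .
\]
Hence
\[
y+\nabla h(e)=\big(r+e\cdot\nabla h(e)+1-G_y(u)\big)M(y)+O(N^{-1/2}).
\]
Taking the inner product with $e$ shows that $G_y(u)=1/2+O(N^{-1/2})$.

For the TAP solution we have $\lambda m=y+\nabla h(m)$, $|m-e|\le C/r$ and $\lambda|m|=\lambda-1/2+O(1/r)$. So both $m$ and $M(y)$ equal
\[
\frac{y+\nabla h(e)}{r+e\cdot\nabla h(e)+1/2}+O(N^{-3/2}).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:stab}
With high probability in $h$, the following holds for each $s\le T$. Outside an event of probability $e^{-cN}$ for the path, every probability measure $\nu'$ on $S$ satisfies
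\[
N\Big|\int\sigma\,d\nu'-M(y_s)\Big|^2\le C\KL(\nu'|G_{y_s}).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:branch} and Markov's inequality, we may condition on a path up to time $s$ for which $\tau<\infty$ has conditional probability at most $e^{-4c_3N}$. Fix $|v|\le\min(\delta_2,c_3)$, and continue the path with $\sigma\sim G_{y_s+v}$ in place of $G_{y_s}$. The density of this change is at most $e^{2N|v|}$, so $\tau<\infty$ still has probability at most $e^{-2c_3N}$. Under the new law $M_t=M(y_t+v)$ is a martingale, and it is the drift of $y_t$.

Locally $m_t=m_t(v)$ is a function of $y_t$ with symmetric Jacobian $A^{-1}$. This function is therefore a gradient, and its Laplacian is $A^{-1}\nabla\tr A^{-1}=NA^{-1}(\nabla\mathsf r-2m)$. By It\^o's formula, $w_t=M_t-m_t$ satisfies, for $t<\tau$,
\[
dw_t=-A^{-1}\big(w_t+\tfrac12\nabla\mathsf r\big)dt+d(\text{martingale}).
\]
Let $\Gamma_s=I$ and $d\Gamma_t=\Gamma_tA^{-1}dt$. Up to time $\tau$, the bound $A\succeq\ell(t)I$ gives $\|\Gamma_t\|\le C(1+t)$ and $\chi\le C/(1+t)$. It also gives $|y_N+v|\ge N/2$ if $\tau>N$. By optional stopping and Lemma~\ref{lem:fine},
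\begin{align*}
|w_s|&=\Big|\E\,\Gamma_{\tau\wedge N}w_{\tau\wedge N}+\frac12\E\int_s^{\tau\wedge N}\Gamma_tA^{-1}\nabla\mathsf r\,dt\Big|\\
&\le CN\big(N^{-3/2}+e^{-2c_3N}\big)+C\int_0^N\Big(\frac{N^{-1/2}}{(1+t)^2}+\frac{N^{-1}}{1+t}\Big)dt\le\frac C{\sqrt N}.
\end{align*}
The map $v\mapsto m_s(v)$ is $1/c_2$-Lipschitz. Hence $|M(y_s+v)-M(y_s)|\le C|v|+C/\sqrt N$ for small $v$, and then for all $v$ because $|M|\le1$. Integrating,
\[
\log G_{y_s}\big(e^{Nv\cdot(\sigma-M(y_s))}\big)\le C(N|v|^2+1).
\]
So each linear marginal of $\sqrt N(\sigma-M(y_s))$ is sub-Gaussian. It is also centered, so the right side can be replaced by $C'N|v|^2$. The variational formula for entropy finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mix}(1)}
Let $\nu=f^2G$ be a probability measure with $f$ bounded. Under $\nu$, the exceptional event in Lemma~\ref{lem:stab} has probability at most $\|f\|_\infty^2e^{-cN}$. So \eqref{eq:ent1} gives $-\cH'\le C\cH+2N\|f\|_\infty^2e^{-cN}$ on $[0,T]$. By Gr\"onwall's inequality and Lemma~\ref{lem:large}, there is $\delta>0$ such that
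\begin{equation}\label{eq:weak}
\Ent_G(f^2)\le C\cE(f)+e^{-3\delta N}\|f\|_\infty^2 .
\end{equation}
By homogeneity this holds without the normalization of $f$.

Now let $f\ge0$ and $G(f^2)=1$. Put $K=e^{\delta N}$, $f_1=\min(f,2K)$ and $f_2=(f-K)_+$. Since $G(f_2>0)\le e^{-2\delta N}$, Jensen's inequality gives $\Ent_G(f_2^2)\ge2\delta N\,G(f_2^2)$. By Lemma~\ref{lem:defect},
\[
\Ent_G(f_2^2)+G(f_2^2)\le C\cE(f).
\]
We have $f=f_1$ on $\{f\le2K\}$ and $f\le2f_2$ elsewhere. Using \eqref{eq:weak} for $f_1$,
\[
\Ent_G(f^2)\le\Ent_G(f_1^2)+4\Ent_G(f_2^2)+C\,G(f_2^2)+e^{-2\delta N}\le C\cE(f)+5e^{-\delta N}.
\]
Thus $\Ent_G(f^2)\le C\cE(f)+5e^{-\delta N}G(f^2)$ for every Lipschitz $f$.

Apply this to the positive and negative parts of $f$ minus a median. Each part $f_\pm$ vanishes on a set of measure at least $1/2$, so $\Ent_G(f_\pm^2)\ge G(f_\pm^2)\log2$. This gives $\Var_G(f)\le C\cE(f)$. Finally, Rothaus' inequality \cite{BGL},
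\[
\Ent_G(f^2)\le\Ent_G\big((f-G(f))^2\big)+2\Var_G(f),
\]
gives $\Ent_G(f^2)\le C\cE(f)$. \qed

\end{document}
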